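# A TWO-FUNCTION MINIMAX THEOREM WITH MINIMA UNIQUE UP TO SYMMETRY

Claude

*Autonomous unpublished manuscript*

We extend the two-function minimax theorem of Naselli ([11]) from real intervals to arbitrary convex sets, which solves the problem posed in that paper. We then weaken its uniqueness hypothesis. For semi-free actions of a compact Lie group $G$ on Hausdorff spaces, uniqueness of the global minimum point can always be replaced by uniqueness up to $G$ if and only if $G$, with its invariant framing, is not a framed boundary. In particular, uniqueness up to a phase factor is enough.

*AMS 2010 Subject Classification:* 90C47; 49K35; 55M20

*Keywords:* minimax, global minimum points, compact Lie group, framed bordism

## 1. Introduction and statement of the main results

Given non-empty sets $X,Y$ and functions $f,g:X\times Y\to\mathbb R$ with $f\le g$, write

$$f^*=\inf_{x\in X}\sup_{y\in Y}f(x,y),\qquad g_*=\sup_{y\in Y}\inf_{x\in X}g(x,y).$$

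We are concerned with the inequality

$$f^*\le g_*,\tag{1}$$

which is the minimax equality when $f=g$.

Ricceri showed that convexity in $x$ can be traded for uniqueness of the global minimum point, first when $Y$ is an interval ([12]) and later in the following form ([13], Th. 1.1).

**Theorem 1.1.** *Let $X$ be a topological space and $Y$ a non-empty convex set in a topological vector space. Suppose that $\Psi:X\times Y\to\mathbb R$ is continuous and quasi-concave in $y$, and that each $\Psi(\cdot,y)$ is lower semicontinuous, inf-compact and has exactly one global minimum point. Then (1) holds with $f=g=\Psi$.*

Naselli obtained a two-function version for intervals ([11], Th. 1.4).

**Theorem 1.2.** *Let $X$ be a topological space, $Y$ a real interval and $f\le g$. Suppose that $f$ is lower semicontinuous and inf-compact in $x$ and quasi-concave in $y$, that $g$ is lower semicontinuous in $X\times Y$ and continuous in $y$, and that each $g(\cdot,y)$ has exactly one global minimum point. Then (1) holds.*

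Remark 1.6 of [11] asks whether $Y$ can be an arbitrary convex set. We prove that it can. We also treat the case in which uniqueness fails because of a symmetry of $g$ that $f$ need not share.

Throughout, $G$ is a compact Lie group of dimension $d$, possibly disconnected or finite, and all actions are continuous. An action is *semi-free* if every stabilizer is trivial or equal to $G$. We denote framed bordism by $\Omega_*$, so that $\Omega_d$ is the $d$-th stable homotopy group of spheres. A basis of right-invariant vector fields is a framing of $G$ and defines, up to sign, a class

$$[G]\in\Omega_d .$$

If $G$ is finite, $[G]$ is its order in $\Omega_0=\mathbb Z$. The class of the circle is the non-zero element $\eta$ of $\Omega_1=\mathbb Z/2$.

Let $\Lambda$ be a subring of $\mathbb Q$. A group is *$\Lambda$-small* if it is finite and its order is invertible in $\Lambda$. A compact Hausdorff space is *$\Lambda$-acyclic* if it is non-empty and its reduced Čech cohomology with coefficients in $\Lambda$ vanishes. A *polytope* is the convex hull of a finite set, with the Euclidean topology. Finally, $M(y)$ is the set of global minimum points of $g(\cdot,y)$.

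Our main result is the following.

**Theorem 1.3.** *Let $X$ be a topological space on which $G$ acts, $Y$ a non-empty convex set in a real vector space, $\Lambda$ a subring of $\mathbb Q$ and $f,g:X\times Y\to\mathbb R$. Assume that:*

*H1) $f\le g$ on $X\times Y$;*

*H2) $g$ is lower semicontinuous in $X\times P$ for each polytope $P\subseteq Y$;*

*H3) $g(x,\cdot)$ is continuous in $P$ for each $x\in X$ and each polytope $P\subseteq Y$;*

*H4) $f(\cdot,y)$ is lower semicontinuous and inf-compact for each $y\in Y$;*

*H5) $f(x,\cdot)$ is quasi-concave for each $x\in X$;*

*H6) each $M(y)$ is $G$-invariant, its distinct points have disjoint neighbourhoods in $X$, and $M(y)/G$ is $\Lambda$-acyclic;*

*H7) $[G]\otimes1\neq0$ in $\Omega_d\otimes\Lambda$, and the stabilizer of each point of each $M(y)$ is either $G$ or $\Lambda$-small.*

*Then (1) holds.*

The sets $M(y)$ are compact by H1), H2) and H4). Condition H6) holds whenever $X$ is Hausdorff and each $M(y)$ is a single orbit.

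**Corollary 1.4.** *Under H1)–H5), inequality (1) holds in each of the following cases:*

*a) each $M(y)$ is a single point;*

*b) $X$ is Hausdorff, a finite group acts on $X$, and each $M(y)$ is an orbit;*

*c) $X$ lies in a complex Hausdorff topological vector space and is stable under multiplication by scalars of modulus one, and each $M(y)$ has the form $\{e^{i\theta}x_y:\theta\in\mathbb R\}$.*

Indeed, take $\Lambda=\mathbb Q$ in a), with $G$ trivial, and in b). Take $\Lambda=\mathbb Z$ in c), where the action is semi-free.

Case a) answers Naselli's question and contains Theorem 1.2. It also contains Theorem 1.1, because $\Psi$ satisfies H2); for intervals this is Lemma 4 of [14]. To check it, let $P=\operatorname{conv}\{y_0,\dots,y_n\}$, $y\in P$ and $\Psi(x,y)>c$. For small $t>0$ we have $\Psi(x,(1-t)y+ty_i)>c$ for all $i$, and these inequalities persist for $x'$ near $x$. By quasi-concavity, $\Psi(x',\cdot)>c$ on $(1-t)y+tP$, which is a neighbourhood of $y$ in $P$.

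The condition on $[G]$ is necessary.

**Theorem 1.5.** *For a compact Lie group $G$, the following are equivalent:*

*i) $[G]\ne0$;*

*ii) inequality (1) holds whenever $G$ acts semi-freely on a Hausdorff space $X$, conditions H1)–H5) hold, and each $M(y)$ is an orbit.*

*If $[G]=0$, there is a counterexample to ii) in which $X$ is a compact subset of a Euclidean space, $Y$ is a Euclidean ball, $f$ and $g$ are continuous, $f$ is affine in $y$, and $g$ is $G$-invariant and convex in $y$.*

The class of the torus $T^k$ is $\eta^k$, which is non-zero exactly for $k\le3$ ([17]). So ii) is true for $T^3$ and false for $T^4$. It is true for $SO(2)$ and false for $O(2)$, whose class is $2\eta=0$. It is true for $SU(2)$, $SO(3)$, $SU(3)$ and $G_2$, whose classes are listed in [10].

The condition on the stabilizers cannot be dropped either.

**Theorem 1.6.** *Let $a,b$ be coprime positive integers, and let the circle act on the closed unit ball $X$ of $\mathbb C^2\times\mathbb R$ by $\gamma(z,w,t)=(\gamma^az,\gamma^bw,t)$. Inequality (1) holds for all $Y,f,g$ which satisfy H1)–H5) and for which each $M(y)$ is an orbit if and only if $ab$ is odd.*

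These distinctions appear only because $f$ is not required to be invariant. If $f$ and $g$ are both invariant and each $M(y)$ is an orbit, H1)–H5) pass to $X/G$, and Corollary 1.4 a) gives (1) for every $G$.

Our main tool is a coincidence theorem, proved in Section 3. From now on, $D$ is the closed unit ball of $\mathbb R^n$, $n\ge1$, and $\mathbb R^n_0=\mathbb R^n\setminus\{0\}$.

**Theorem 1.7.** *Let $G$ act on a compact Hausdorff space $Z$, and let $p:Z\to D$ be a continuous invariant map such that $p^{-1}(y)/G$ is $\Lambda$-acyclic for each $y\in D$. Assume that $[G]\otimes 1\ne0$ in $\Omega_d\otimes\Lambda$ and that every stabilizer is either $G$ or $\Lambda$-small. Then, for every continuous $h:Z\to D$, there is $z\in Z$ with $h(z)=p(z)$.*

For trivial $G$ this is classical and goes back to Eilenberg and Montgomery ([3]); see [4] for minimax inequalities obtained from acyclic maps. In particular, Corollary 1.4 a) needs only Section 2 and Brouwer's theorem. The partition of unity argument in Section 2 is that of Browder ([2]). For finite $G$, Theorem 1.7 is related to Maxwell's theorem on symmetric products ([9]). The use of $[G]$ as an obstruction to removing coincidences comes from Koschorke's treatment of smooth principal bundles ([8], §3). Here $Z$ need not be a manifold, and the orbits may change type or collapse to points.

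The usual cohomological argument does not reach Corollary 1.4 c). For example, let $p$ be the cone on the Hopf map, from the unit ball $Z$ of $\mathbb C^2$ onto $D\subset\mathbb R^3$. Then $p$ has no continuous section, and $p^*:H^3(D,\partial D)\to H^3(Z,\partial Z)$ is zero for all coefficients.

Besides standard algebraic topology ([15], [16]), we use the following facts. Representations are real and finite-dimensional.

**F1)** A continuous surjection of compact Hausdorff spaces whose fibres are acyclic for a coefficient group $\Gamma$ induces isomorphisms in Čech cohomology with coefficients in $\Gamma$ (Vietoris–Begle; [15], §6.9). On compact Hausdorff spaces, Čech cohomology is represented by Eilenberg–MacLane spaces ([6]).

**F2)** Let $G$ act on a compact Hausdorff space $Z$. The functions lying in finite-dimensional invariant subspaces of $C(Z)$ are dense (Peter–Weyl). A continuous equivariant map from a closed invariant subset of $Z$ to a representation extends equivariantly to $Z$. Each closed subgroup of $G$ is the stabilizer of a vector in some representation. In a representation, the stabilizers of all vectors close to $w$ are conjugate to subgroups of the stabilizer of $w$. (See [1], Chapters 0–II.)

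**F3)** Every smooth $G$-manifold is a $G$-CW complex ([7]).

**F4)** Homotopic smooth embeddings of a closed $d$-manifold in a boundaryless manifold of dimension at least $2d+3$ are ambient isotopic (Whitney's theorem and isotopy extension; see [5]).

**Remark 1.8.** Corollary 1.4 b) covers all actions of finite groups on Hausdorff spaces. We do not know whether some group of positive dimension has the same property. Theorem 1.6 excludes the circle, and Theorem 1.5 excludes every $G$ with $[G]=0$.

## 2. Proof of Theorem 1.3

Suppose that (1) fails, and choose $r\in\mathbb R$ with

$$g_*<r<f^*.$$

The sets $F_y=\{x\in X:f(x,y)\le r\}$ are closed and compact by H4), and their intersection is empty because $r<f^*$. So there are $y_0,\dots,y_n\in Y$, with $n\geq1$, such that

$$F_{y_0}\cap\dots\cap F_{y_n}=\emptyset.\tag{2}$$

Let $\Delta\subset\mathbb R^{n+1}$ be the standard $n$-simplex. Put $y(\lambda)=\sum_i\lambda_iy_i$ for $\lambda\in\Delta$, and

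$$Z=\{(x,\lambda)\in X\times\Delta:x\in M(y(\lambda))\}.$$

We first show that $Z$ is compact and Hausdorff. The function $\mu(\lambda)=\min_{x}g(x,y(\lambda))$ is finite by H6) and upper semicontinuous by H3). By H2), the function $g(x,y(\lambda))-\mu(\lambda)$ is therefore lower semicontinuous. Since $Z$ is the set where this function is non-positive, $Z$ is closed. For $(x,\lambda)\in Z$, conditions H5) and H1) give

$$\min_i f(x,y_i)\le f(x,y(\lambda))\le g(x,y(\lambda))\le g_*<r.\tag{3}$$

Hence $Z$ is contained in the compact set $(F_{y_0}\cup\dots\cup F_{y_n})\times\Delta$, and so it is compact. Two distinct points of $Z$ are separated through their second coordinates if these differ, and by H6) otherwise.

By (2), the open sets $\{(x,\lambda)\in Z:f(x,y_i)>r\}$ cover $Z$. A partition of unity subordinate to this cover is a continuous map $h=(h_0,\dots,h_n):Z\to\Delta$ such that

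$$h_i(x,\lambda)>0\ \Longrightarrow\ f(x,y_i)>r.\tag{4}$$

Let $G$ act on $Z$ through the first coordinate, and put $p(x,\lambda)=\lambda$. Since $\Delta$ is homeomorphic to $D$, conditions H6) and H7) allow us to apply Theorem 1.7. We obtain $(x,\lambda)\in Z$ with $h(x,\lambda)=\lambda$. By (4), $f(x,y_i)>r$ whenever $\lambda_i>0$. Then H5) gives $f(x,y(\lambda))>r$, against (3). ∎

## 3. Proof of Theorem 1.7

We recall the Pontryagin–Thom construction. Let $Q$ be a compact stably framed manifold of dimension $n+k$, and let $u:(Q,\partial Q)\to(\mathbb R^n,\mathbb R^n_0)$ be continuous. The zero set of a smooth approximation of $u$ having $0$ as a regular value is a closed stably framed $k$-manifold. Its class $\Theta(u)\in\Omega_k$ depends only on the homotopy class of $u$ as a map of pairs, and it vanishes if $u$ has no zeros. For $k=0$ it is the degree of $u$, which identifies $\Omega_n(\mathbb R^n,\mathbb R^n_0)$ with $\mathbb Z$.

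Let $\pi:Q\to W$ be a smooth principal $G$-bundle over a stably framed $n$-manifold, with $G$ acting on the left. The fundamental vector fields and a connection give

$$TQ\cong\pi^*TW\oplus(Q\times\mathfrak g),\tag{5}$$

where $\mathfrak g$ is the Lie algebra of $G$. This is a stable framing of $Q$.

**Lemma 3.1.** *If $W$ is compact and $u:(W,\partial W)\to(\mathbb R^n,\mathbb R^n_0)$ has degree $m$, then $\Theta(u\circ\pi)=\pm m[G]$.*

*Proof.* We may assume that $u$ is smooth and that $0$ is a regular value. The zero set of $u\circ\pi$ is the union of the fibres over the finitely many zeros $w$ of $u$. Identify such a fibre with $G$ by $\gamma\mapsto\gamma q$, where $q$ is one of its points. The fundamental fields then become the right-invariant fields. So the induced stable framing of the fibre differs from the right-invariant one by a constant matrix. Up to a sign independent of $w$, the determinant of this matrix has the sign of $\det du_w$. The signs of the numbers $\det du_w$ add up to $m$. ∎

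**Lemma 3.2.** *Let $C$ be a compact Hausdorff space, $q:C\to D$ a continuous map with $\Lambda$-acyclic fibres, and $C'=q^{-1}(\partial D)$. Let $T'\subseteq T$ be spaces having the homotopy type of CW complexes. Suppose that $q$ is homotopic, as a map of pairs into $(\mathbb R^n,\mathbb R^n_0)$, to a composition*

$$(C,C')\xrightarrow{\ \psi\ }(T,T')\xrightarrow{\ \ell\ }(\mathbb R^n,\mathbb R^n_0).$$

*Then $1$ belongs to the image of $\ell_*:\Omega_n(T,T')\otimes\Lambda\to\Lambda$.*

*Proof.* Write $c(T,T')$ for the mapping cone of the inclusion $T'\subseteq T$, and similarly for other pairs. Thus $c(D,\partial D)=S^n$, and $c(C,C')$ is compact Hausdorff.

By the universal coefficient theorem, the fibres of $q$ are acyclic for every $\Lambda$-module $\Gamma$. By F1) and the five lemma, $q^*:\check H^*(D,\partial D;\Gamma)\to\check H^*(C,C';\Gamma)$ is bijective.

Let $E$ be an $\Omega$-spectrum of CW complexes with finitely many non-zero homotopy groups, all of them $\Lambda$-modules. Let $E^k(\cdot)$ denote pointed homotopy classes of maps into its $k$-th space. Then

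$$q^*:E^k(S^n)\to E^k(c(C,C'))\tag{6}$$

is bijective for all $k$. For an Eilenberg–MacLane spectrum, this is the previous statement, by F1). The general case follows from the five lemma by induction on the Postnikov tower.

Let $E_T$ be the $n$-th Postnikov section of the $\Lambda$-localization of the suspension spectrum of $c(T,T')$. It is a spectrum of the above kind, and

$$E_T^0(S^n)=\pi_n(E_T)=\Omega_n(T,T')\otimes\Lambda .$$

Let $E_{\mathbb R^n}$ be obtained in the same way from $(\mathbb R^n,\mathbb R^n_0)$, so that $\ell$ induces a map $E_T\to E_{\mathbb R^n}$.

The map $\psi$ defines a class $[\psi]\in E_T^0(c(C,C'))$. By the surjectivity of (6), $[\psi]=q^*\xi$ for some $\xi\in\Omega_n(T,T')\otimes\Lambda$. In $E_{\mathbb R^n}^0(c(C,C'))$ we have

$$q^*(\ell_*\xi)=[\ell\circ\psi]=[q]=q^*(1).$$

The injectivity of (6) gives $\ell_*\xi=1$. ∎

We now prove Theorem 1.7. Suppose that $h(z)\neq p(z)$ for all $z\in Z$. We shall show that $[G]\otimes1=0$.

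*Step 1: averaging.* Put $Z'=p^{-1}(\partial D)$ and $v=p-h$. Since $|h|\le1$, we have

$$v\ne0\ \text{ on }Z,\qquad\langle v,p\rangle>0\ \text{ on }Z'.\tag{7}$$

Only (7) will be used, and it is stable under small uniform perturbations of $v$. So, by F2), we may assume that the components $v_1,\dots,v_n$ of $v$ lie in a finite-dimensional invariant subspace of $C(Z)$. Let $V_0$ be the dual of this subspace. Evaluation is a continuous equivariant map $\varphi_0:Z\to V_0$, and $v=L_0\circ\varphi_0$, where $L_0(w)=(w(v_1),\dots,w(v_n))$.

Using the normalized Haar measure, put

$$\bar v(z)=\int_Gv(\gamma z)\,d\gamma,$$

$$K=\{z\in Z:(1-t)v(\gamma z)+t\bar v(z)=0\text{ for some }\gamma\in G,\ t\in[0,1]\}.$$

The set $K$ is compact. It does not meet $Z'$: for $z\in Z'$, both $v(\gamma z)$ and $\bar v(z)$ have positive scalar product with $p(z)$. It contains no fixed point of $G$: at such a point, $v(\gamma z)=\bar v(z)=v(z)\ne0$. Consequently, all points of $K$ have $\Lambda$-small stabilizers.

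*Step 2: passage to a representation.* Let $z\in K$. By F2), some representation $V_z$ contains a vector $w_z$ with the same stabilizer as $z$, and the map $\gamma z\mapsto\gamma w_z$ extends to a continuous equivariant map $\varphi_z:Z\to V_z$. Subgroups of $\Lambda$-small groups are $\Lambda$-small. So, by F2) again, $\varphi_z(z')$ has a $\Lambda$-small stabilizer for all $z'$ in a neighbourhood of $z$.

Cover $K$ by finitely many of these neighbourhoods, corresponding to $z_1,\dots,z_s$, and put

$$V=V_0\oplus V_{z_1}\oplus\dots\oplus V_{z_s},\qquad\varphi=(\varphi_0,\varphi_{z_1},\dots,\varphi_{z_s}).$$

Let $L:V\to\mathbb R^n$ be the projection on $V_0$ followed by $L_0$, and let $\bar L(w)=\int_GL(\gamma w)\,d\gamma$. Then $L\circ\varphi=v$ and $\bar L\circ\varphi=\bar v$. Consider the sets

$$A=\{w\in V:(1-t)L(\gamma w)+t\bar L(w)\ne0\text{ for all }\gamma\in G,\ t\in[0,1]\},$$

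$$B=\{w\in V:L(\gamma w)\ne0\text{ for all }\gamma\in G,\text{ and the stabilizer of }w\text{ is }\Lambda\text{-small}\}.$$

They are invariant. They are open by the compactness of $G$ and by F2). By construction,

$$\varphi(Z')\subseteq\varphi(Z\setminus K)\subseteq A,\qquad\varphi(K)\subseteq B,\qquad\bar L(A)\subseteq\mathbb R^n_0 .$$

*Step 3: a class of invertible degree.* Put $T=(A\cup B)/G$ and $T'=A/G$. By F3), each of these spaces admits a CW structure. The maps $p$, $\varphi$ and $\bar L$ induce

$$q:Z/G\to D,\qquad\psi:(Z/G,Z'/G)\to(T,T'),\qquad\ell:(T,T')\to(\mathbb R^n,\mathbb R^n_0).$$

The composition $\ell\circ\psi$ is induced by $\bar v$. Since $\langle\bar v,p\rangle>0$ on $Z'$, the linear homotopy from $\ell\circ\psi$ to $q$ is a homotopy of maps of pairs. By Lemma 3.2, some element of $\Omega_n(T,T')\otimes\Lambda$ is sent to $1$ by $\ell_*$.

The sets $A/G$ and $B/G$ form an open cover of $T$. By excision, that element comes from

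$$\Omega_n\big(B/G,(A\cap B)/G\big)\otimes\Lambda .$$

For an open invariant set $N\subseteq B$, let $N_G=(EG\times N)/G$ be the Borel construction. By F3), $N$ is built from cells $G/H\times D^k$, where each $H$ is $\Lambda$-small. Over such a cell, the projection $N_G\to N/G$ is the projection $EG/H\times D^k\to D^k$. The classifying space $EG/H$ has the $\Lambda$-homology of a point, because the order of $H$ is invertible in $\Lambda$. By induction on the skeleta, $N_G\to N/G$ induces isomorphisms in homology with coefficients in $\Lambda$.

Apply this to $N=B$ and $N=A\cap B$. The five lemma and the Atiyah–Hirzebruch spectral sequence show that

$$\Omega_n\big(B_G,(A\cap B)_G\big)\otimes\Lambda\longrightarrow\Omega_n\big(B/G,(A\cap B)/G\big)\otimes\Lambda$$

is bijective. We lift our element through this map and clear its denominator. This gives a compact stably framed $n$-manifold $W$ and a map

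$$(W,\partial W)\to\big(B_G,(A\cap B)_G\big)$$

whose composition $u:(W,\partial W)\to(\mathbb R^n,\mathbb R^n_0)$ with the map induced by $\bar L$ has degree $m$, where the integer $m$ is invertible in $\Lambda$.

*Step 4: conclusion.* Pull the principal bundle $EG\times B\to B_G$ back to $W$. We get a principal $G$-bundle $\pi:Q\to W$ and a continuous equivariant map

$$\kappa:(Q,\partial Q)\to(B,A\cap B)\qquad\text{with}\qquad\bar L\circ\kappa=u\circ\pi .$$

Like every principal $G$-bundle over a compact smooth manifold, $Q$ is isomorphic to a smooth one. We frame it by (5).

Since $\kappa(Q)\subseteq B$, the map $L\circ\kappa$ has no zeros. Since $\kappa(\partial Q)\subseteq A$, the homotopy $(1-t)L\circ\kappa+t\bar L\circ\kappa$ has no zeros on $\partial Q$. Therefore, by Lemma 3.1,

$$\pm m[G]=\Theta(u\circ\pi)=\Theta(L\circ\kappa)=0 .$$

As $m$ is invertible in $\Lambda$, it follows that $[G]\otimes1=0$, contrary to the hypothesis. ∎

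## 4. Proofs of Theorems 1.5 and 1.6

Both counterexamples come from the same construction.

**Lemma 4.1.** *Let $G$ act on a compact metric space $X$, and let $p:X\to D$ be a continuous surjection whose fibres are the orbits. Suppose that there is a continuous $v:X\to\mathbb R^n_0$ which agrees with $p$ on $p^{-1}(\partial D)$. Put $Y=D$, $c=\max_X|v|$ and*

$$f(x,y)=\langle v(x),p(x)-y\rangle,\qquad g(x,y)=c\,|p(x)-y| .$$

*Then H1)–H5) hold, each $M(y)$ is an orbit, and $g_*<f^*$.*

*Proof.* Conditions H1)–H5) are immediate. Moreover, $M(y)=p^{-1}(y)$ and $g_*=0$. The function

$$\max_{y\in D}f(x,y)=\langle v(x),p(x)\rangle+|v(x)|$$

is continuous. It is positive if $|p(x)|<1$, and it equals $2$ if $|p(x)|=1$. Since $X$ is compact, $f^*>0$. ∎

*Proof of Theorem 1.5.* The implication i) ⇒ ii) is Theorem 1.3 with $\Lambda=\mathbb Z$. Assume that $[G]=0$, so that $d\ge1$. It is enough to construct $X,p,v$ as in Lemma 4.1, with a semi-free action on a compact subset of a Euclidean space.

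Regard $G$ as a subgroup of some $O(k)$. Let $S$ be the Stiefel manifold of real $k\times(k+d+1)$ matrices with orthonormal rows. It is $d$-connected, and $G$ acts freely on it by left multiplication.

Embed the closed manifold $S/G$ in $\mathbb R^n$, with $n\ge d+3$. Let $U$ be a bounded open tubular neighbourhood of it, with projection $\rho:U\to S/G$. After a translation and a homothety, $0\in U$ and $U$ lies in the interior of $D$. Put

$$Q=\{(y,e)\in U\times S:\rho(y)=Ge\},\qquad\pi(y,e)=y .$$

This is a smooth principal $G$-bundle over $U$. Its total space is homotopy equivalent to $S$, hence $d$-connected, and has dimension $n+d\ge2d+3$.

The inclusion of the $d$-dimensional fibre $F=\pi^{-1}(0)$ in $Q$ is null-homotopic. So it is homotopic to an embedding of $F$ in the interior of a small closed ball of $Q$. By F4), there is a smoothly embedded closed $(n+d)$-ball $N\subset Q$ whose interior contains $F$.

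The restriction $\pi|_{\partial N}:\partial N\to\mathbb R^n_0$ defines a class $\alpha\in\pi_{n-1+d}(S^{n-1})$. Up to sign, its image in $\Omega_d$ is $\Theta(\pi|_N)$, computed with the standard framing of the ball. Since $N$ is contractible, this framing is homotopic, up to orientation, to the restriction of (5). The computation in Lemma 3.1 then gives $\Theta(\pi|_N)=\pm[G]=0$.

As $n-1\ge d+2$, Freudenthal's theorem yields $\alpha=0$. Thus $\pi|_{\partial N}$ extends to a map $N\to\mathbb R^n_0$. Together with $\pi$ on $Q\setminus N$, this gives a continuous map

$$v_0:Q\to\mathbb R^n_0,\qquad v_0=\pi\ \text{ outside }N.$$

Now put $\delta(y)=\operatorname{dist}(y,\mathbb R^n\setminus U)$ and

$$X=\{(y,\delta(y)e):(y,e)\in Q\}\ \cup\ \{(y,0):y\in D\setminus U\}.$$

This is a closed bounded subset of a Euclidean space. The first of the two sets is open in $X$ and homeomorphic to $Q$, and we identify it with $Q$. The group acts through the second coordinate, freely on $Q$ and trivially on $X\setminus Q$. The first coordinate is a continuous surjection $p:X\to D$ whose fibres are the orbits.

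Let $v=v_0$ on $Q$ and $v=p$ on $X\setminus Q$. This map is continuous, since it agrees with $p$ outside the compact subset $N$ of the open set $Q$. It has no zeros, since $0\in U$. It agrees with $p$ on $p^{-1}(\partial D)$, since $U\cap\partial D=\emptyset$. Lemma 4.1 completes the proof. ∎

*Proof of Theorem 1.6.* Every stabilizer is either the whole circle or a cyclic group of order $1$, $a$ or $b$. If $ab$ is odd, apply Theorem 1.3 with $\Lambda$ the ring of fractions with odd denominator. Here $\eta\otimes1\ne0$ in $\Omega_1\otimes\Lambda=\mathbb Z/2$.

Suppose that $ab$ is even, and define

$$\sigma:S^3\to\mathbb C\cup\{\infty\}=S^2,\qquad\sigma(z,w)=z^b/w^a .$$

The fibres of this surjection are the orbits of the action $(z,w)\mapsto(\gamma^az,\gamma^bw)$. This is clear over $0$ and $\infty$. Elsewhere, $|\sigma(z,w)|$ determines $|z|$ and $|w|$. Moreover, since $a$ and $b$ are coprime, the pairs $(\gamma_1,\gamma_2)$ of complex numbers of modulus one with $\gamma_1^b=\gamma_2^a$ are exactly the pairs $(\gamma^a,\gamma^b)$ with $|\gamma|=1$.

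The map $\sigma$ is the self-map $(z,w)\mapsto(z^b,w^a)/|(z^b,w^a)|$ of $S^3$, which has degree $ab$, followed by the Hopf map. So its class in $\pi_3(S^2)$ is $ab$ times the Hopf class, and its suspension vanishes in $\pi_4(S^3)=\mathbb Z/2$.

Take $n=4$, and define $p:X\to D$ by

$$p(s\zeta,t)=(s\,\sigma(\zeta),t)\qquad(\zeta\in S^3,\ s\ge0,\ s^2+t^2\le1).$$

This is a continuous surjection whose fibres are the orbits, and $p^{-1}(\partial D)=\partial X$. The restriction of $p$ to $\partial X$ is the suspension of $\sigma$. Being null-homotopic, it extends to a continuous map $v:X\to\partial D$. Lemma 4.1 now provides $f,g$ for which (1) fails. ∎
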